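# Kernel Based Nonlinear Canonical Analysis: Asymptotic Normality down to the Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimators of the nonlinear canonical correlations and variates of a strongly mixing series, for orders which may grow with the sample size $N$. With bandwidth $h$ in dimension $d$, an estimated correlation has gaussian fluctuations at rate $\sqrt N$ once its spectral gap exceeds $(Nh^d)^{-1/2}$ by a logarithmic factor. We compute its bias and expand the variates uniformly. At the scale $(Nh^d)^{-1/2}$, we obtain the exact limits of the estimated correlations and show that the variates are no longer consistent.

**Keywords:** Nonlinear Canonical Analysis, Kernel, Strong Mixing, Phase Transition.

**Classification JEL:** C14, C22.

**Résumé**

Nous établissons la normalité asymptotique des corrélations canoniques estimées par noyau, pour des ordres croissants, et un développement uniforme des variables canoniques. À l'échelle $(Nh^d)^{-1/2}$, nous calculons la limite des corrélations estimées et montrons que les estimateurs des variables canoniques ne convergent plus.

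## 1 Introduction

The canonical decomposition of a bivariate distribution goes back to [14, Lancaster (1958)]. Its kernel estimator was proposed by [7, Darolles-Florens-Gouriéroux (1998)], whose theorem 3.10 states the asymptotic normality of a fixed number of canonical correlations and variates. For related operators, later work gives limit laws for a principal eigenvalue (see [6, Christensen (2017)], [10, Escanciano et al. (2021)]) or rates of convergence (see [13, Kostic et al. (2023)]). Finer results concern either graphs with conditionally independent edges (see [11, Fan et al. (2025)], [17, Tang-Cape (2025)]) or the norm of the noise in the transition counts of a finite Markov chain (see [19, Van Werde-Sanders (2023)]).

In this paper, we determine how far into the spectrum the kernel method remains valid. Section 2 describes the framework. In section 3, we extend the theorem of [7] to all orders whose gap exceeds the noise level $(Nh^d)^{-1/2}$ by a logarithmic factor. For a fixed order, the result covers every dimension, and shows that the centering of the correlations in [7] has to be corrected. We then find the exact behaviour at the noise level, where a transition of the type discovered by [1, Baik-Ben Arous-Péché (2005)] takes place. It follows that a well separated pair of variates, with correlation $\lambda_i$, is consistently estimated if and only if $Nh^d\lambda_i^2\to\infty$. The constants are computed in section 4, and the proofs are gathered in the appendices.

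## 2 Nonlinear Canonical Analysis

We consider a strictly stationary sequence $Z_n=(X_n,Y_n)$, distributed as $(X,Y)$, with $X$ and $Y$ in $\mathcal X=[0,1]^d$. Its distribution may depend on the sample size $N$, but the positive constants $c,C$ do not.

### 2.1 The principle

**Assumption A.1:** *The pair $(X,Y)$ has a twice continuously differentiable density $f$, whose derivatives of order at most two are bounded by $C$. The marginal densities satisfy $p_1,p_2\ge c$.*

The canonical decomposition is:
$$\frac{f(x,y)}{p_1(x)p_2(y)}=\sum_{j\ge0}\lambda_j\varphi_j(x)\psi_j(y),\qquad 1=\lambda_0\ge\lambda_1\ge\dots\ge0,$$
where the variates $\varphi_j$ (resp. $\psi_j$) are orthonormal in $L^2(p_1)$ (resp. $L^2(p_2)$). Each pair is defined up to a joint sign, which is always chosen appropriately below.

### 2.2 Application to time series

**Assumption A.2:** *The strong mixing coefficients of $(Z_n)$ satisfy $\alpha_n\le Ce^{-cn}$.*

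**Assumption A.3:** *For $n\ge1$, the pairs $(X_0,X_n)$ and $(Y_0,Y_n)$ have densities bounded by $C$.*

These three assumptions are implied by those of [7]. There, $f$ itself is bounded from below and any four observations have a joint density. The latter condition fails when $Y_n=X_{n-1}$, a case which A.3 allows.

## 3 Statistical Inference

### 3.1 The estimators

**Assumption A.4:** *The kernel $K$ is a Lipschitz probability density on $\mathbf R^d$, even in each coordinate, with $K(u)\le Ce^{-c|u|}$.*

We use one kernel and one bandwidth, and treat the boundary by reflection (see [16, Schuster (1985)]). Thus $K_h(x,u)=h^{-d}\sum_{u'}K((x-u')/h)$, where $u'$ runs over the points $(\pm u_1,\dots,\pm u_d)+2\mathbf Z^d$. We write $Sv(x)=\int_{\mathcal X}K_h(x,u)v(u)\,du$. The estimators $\hat\lambda_j,\hat\varphi_j,\hat\psi_j$ form the canonical decomposition of:
$$\hat f_N(x,y)=\frac1N\sum_{n=1}^NK_h(x,X_n)K_h(y,Y_n).$$
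The decomposition of $E\hat f_N$ is denoted by $\lambda_{j,h},\varphi_{j,h},\psi_{j,h}$.

**Assumption A.5:** *As $N\to\infty$, $Nh^{d+4}\to0$.*

We set:
$$\varepsilon=(Nh^d)^{-1/2},\qquad \ell=\log N,\qquad \kappa_j=K^{*2j}(0),$$
so that $\kappa_1=\int K^2$. The letter $L$ stands for $C$ times a numerical power of $\ell$, and may change from line to line. The exponent $a$ is a sufficiently large numerical constant, chosen after all these powers.

### 3.2 Asymptotic distributions

Let $i=i_N\ge1$ be any sequence of orders. We abbreviate $(\lambda,\varphi,\psi)=(\lambda_{i,h},\varphi_{i,h},\psi_{i,h})$ and introduce:
$$g=\min(\lambda_{i-1,h}-\lambda,\ \lambda-\lambda_{i+1,h}),\qquad\delta=\varepsilon/g,$$
$$\gamma^2=\sup_{x,y}\Big\{\varphi^2(x)+\psi^2(y)+\frac{g^2}{\lambda^2}\sum_{j\ne i}\frac{\lambda_{j,h}^2\,[\varphi^2_{j,h}(x)+\psi^2_{j,h}(y)]}{(\lambda-\lambda_{j,h})^2}\Big\}.$$
Since $f$ is bounded, Parseval's identity gives $1\le\gamma\le C/\lambda$. The first order terms are:
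$$\chi(x,y)=S\varphi(x)\,S\psi(y)-\frac\lambda2\big[S(\varphi^2)(x)+S(\psi^2)(y)\big],$$
$$\hat A(x)=\frac1{\lambda\,Sp_1(x)}\,\frac1N\sum_{n=1}^NK_h(x,X_n)\big[S\psi(Y_n)-\lambda\varphi(x)\big].$$

**Theorem 3.1:** *Under assumptions A.1-A.5, suppose that $g\ge\varepsilon\ell^a$.*

*i) We have:*
$$\sqrt N(\hat\lambda_i-E\hat\lambda_i)=\frac1{\sqrt N}\sum_{n=1}^N\chi(Z_n)+r_N,\qquad (Er_N^2)^{1/2}\le L\delta\to0.$$
*If the variance $\sigma_N^2$ of the first term is bounded away from zero, then $\sqrt N(\hat\lambda_i-E\hat\lambda_i)/\sigma_N\xrightarrow{d}\mathcal N(0,1)$.*

*ii) If moreover $g\ge c\lambda$, then:*
$$E\hat\lambda_i=\lambda+\frac{\beta+o(1)}{\lambda Nh^d},\qquad\beta=\frac{\kappa_1}2\Big(\int V[\psi(Y)|X=x]\,dx+\int V[\varphi(X)|Y=y]\,dy\Big),$$
*and $\beta$ is bounded away from zero and infinity.*

*iii) The variates admit the uniform expansion:*
$$\sup_{x\in\mathcal X}\big|\hat\varphi_i(x)-\varphi(x)-\hat A(x)\big|=O_P\big(L\gamma\delta(\delta+h^{d/2})\big).$$
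*The standardized variable $\hat A(x)$ is asymptotically normal whenever its standard deviation is at least $c\varepsilon/\lambda$. The symmetric statements hold for $\hat\psi_i$.*

**Proof.** See Appendices B.1-B.4. ■

The setting of [7] is the following special case.

**Corollary 3.1:** *Let the distribution of $(Z_n)$ and the order $i$ be fixed, with $\lambda_{i-1}>\lambda_i>\lambda_{i+1}$. Assume A.1-A.5 and $Nh^d\ge\ell^{3a}$.*

*i) $\sqrt N(\hat\lambda_i-E\hat\lambda_i)\xrightarrow{d}\mathcal N(0,\sigma_i^2)$, where $\sigma_i^2$ is the long run variance of*
$$\varphi_i(X_n)\psi_i(Y_n)-\tfrac{\lambda_i}2\big[\varphi_i^2(X_n)+\psi_i^2(Y_n)\big].$$
*Moreover, with $\beta_i$ the value of $\beta$ at $(\varphi_i,\psi_i)$:*
$$E\hat\lambda_i=\lambda_i+\frac{\beta_i+o(1)}{\lambda_iNh^d}+O(h^2).$$

*ii) Uniformly on compact subsets of $]0,1[^d$, we have $\hat\varphi_i-\varphi_i=\hat A+O_P(L\varepsilon^2+LN^{-1/2}+h^2)$. At any interior point:*
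$$\sqrt{Nh^d}\,\big(\hat\varphi_i(x)-\varphi_i(x)\big)\xrightarrow{d}\mathcal N\Big(0,\frac{\kappa_1V[\psi_i(Y)|X=x]}{\lambda_i^2\,p_1(x)}\Big).$$
*The same holds for $\hat\psi_i$.*

**Proof.** See Appendix B.5. ■

**Remark 3.1:** The argument of [7] starts from the uniform consistency of $\hat f_N$. This is stated there under $Nh^d/\ell^2\to\infty$, but it requires $Nh^{2d}\to\infty$, which together with A.5 forces $d\le3$. The results above hold even when $\hat f_N$ is inconsistent.

**Remark 3.2:** Suppose that $Nh^4\to0$. By corollary 3.1, $E\hat\lambda_i$ can be replaced by $\lambda_i$ in the limit law if and only if $Nh^{2d}\to\infty$. The two conditions are compatible only for $d=1$. Hence the bandwidth conditions stated in [7] do not justify centering at $\lambda_i$, even after boundary correction.

### 3.3 Bias correction

The bias can be removed by a split sample jackknife (see [8, Dhaene-Jochmans (2015)]). For $s=1,\dots,r+1$, let $\hat\lambda^{(s)}$ be the average of the estimators computed, with the same $h$, on $s$ consecutive subsamples of length $n_s=\lfloor N/s\rfloor$. Let the weights solve $\sum_sw_sn_s^{-j}=\mathbf 1_{j=0}$ for $j=0,\dots,r$, and put $\tilde\lambda_i=\sum_sw_s\hat\lambda^{(s)}$.

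**Corollary 3.2:** *Under A.1-A.5, if $g\ge\varepsilon N^\eta$ for some fixed $\eta>0$ and $r\ge1/\eta$, then:*
$$\sqrt N(\tilde\lambda_i-\lambda_{i,h})=\frac1{\sqrt N}\sum_{n=1}^N\chi(Z_n)+o_P(1).$$
*In the setting of corollary 3.1, it follows that $\sqrt N(\tilde\lambda_i-\lambda_i)\xrightarrow{d}\mathcal N(0,\sigma_i^2)$ if also $Nh^4\to0$. Such bandwidths exist for $d\le3$.*

**Proof.** See Appendix B.6. ■

### 3.4 Behaviour at the noise level

We now drop the gap condition.

**Assumption A.6:** *We have $Nh^d\ge\ell^a$ and $Nh^{d+4}\le\ell^{-a}$. The ratio $f/(p_1p_2)$ converges uniformly to a function $\rho$.*

The last condition is automatic for a fixed distribution. Let $\Gamma(t)=\sum_{j\ge1}\kappa_jt^{j-1}$ and consider, for $\zeta>0$, the system:
$$t_1(x)=\zeta^{-2}\int\rho(x,y)\Gamma(t_2(y))\,dy,\qquad t_2(y)=\zeta^{-2}\int\rho(x,y)\Gamma(t_1(x))\,dx.\tag{3.1}$$
It has a unique solution as a power series in $\zeta^{-2}$ without constant term. The coefficients are continuous and non negative. The sum $t_\zeta=(t_1,t_2)$, possibly infinite, is the smallest non negative solution, and is obtained by iterating (3.1) from zero. We define:
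$$\zeta_*=\inf\{\zeta:\sup t_\zeta<1\}.$$
For large $\zeta$, the iterates stay below $C\zeta^{-2}$. Also $t_\zeta\ge c\zeta^{-2}$, since both partial integrals of $\rho$ are bounded from below. Hence $0<\zeta_*<\infty$.

For $\zeta>\zeta_*$ the series converges uniformly. Let $\Lambda_0(\zeta)\ge\Lambda_1(\zeta)\ge\dots$ be the singular values, for the Lebesgue measure, of the kernel:
$$\frac{f(x,y)}{\sqrt{p_1(x)[1-t_1(x)]\;p_2(y)[1-t_2(y)]}}.$$
They are non increasing in $\zeta$. Finally, put $\zeta_i=\inf\{\zeta>\zeta_*:\Lambda_i(\zeta)\le\varepsilon\zeta\}$.

**Theorem 3.2:** *Under assumptions A.1-A.4 and A.6:*

*i) The estimated correlations satisfy:*
$$\max_{i\le h^{-d}\ell^{-a}}\Big|\frac{\hat\lambda_i}{\varepsilon\zeta_i}-1\Big|\xrightarrow{P}0.$$

*ii) Let $1\le i\le h^{-d}\ell^{-a}$ be a sequence of orders with $\min(\lambda_{i-1}-\lambda_i,\lambda_i-\lambda_{i+1})\ge c\lambda_i>0$. Then:*
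$$\int(\hat\varphi_i-\varphi_i)^2p_1+\int(\hat\psi_i-\psi_i)^2p_2\xrightarrow{P}0\quad\text{if and only if}\quad Nh^d\lambda_i^2\to\infty.$$

**Proof.** See Appendix C. ■

For the orders in ii), theorem 3.1 applies when $Nh^d\lambda_i^2\ge C\ell^{2a}$. It therefore reaches the boundary of consistency up to a logarithmic factor.

## 4 Applications

### 4.1 Uniform margins and weak dependence

Suppose that the margins are uniform, or that $\rho=1$. The second case includes independence and its local alternatives, with any margins satisfying A.1. In both cases $t_\zeta$ is constant, and (3.1) reads $\zeta^2=\Psi(t)$, where $\Psi(t)=\sum_{j\ge1}\kappa_jt^{j-2}$.

Let $t_*$ minimize this convex function on $]0,1]$. Then $\zeta_*^2=\Psi(t_*)$ and $\Lambda_i(\zeta)=\lambda_i/(1-t_\zeta)$. With $\theta_*=(1-t_*)\zeta_*$, theorem 3.2 gives:
$$\hat\lambda_i\sim\begin{cases}\varepsilon\zeta_*,&\text{if }\lambda_i\le\varepsilon\theta_*,\\[2pt] \lambda_i/(1-t),&\text{if }\lambda_i=\varepsilon(1-t)\sqrt{\Psi(t)}\ \text{ with }0<t<t_*.\end{cases}$$
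To first order, a correlation below $\varepsilon\theta_*$ produces the same estimate as a zero correlation. In particular, $\sqrt{Nh^d}\,\hat\lambda_1\to\zeta_*$ under independence.

### 4.2 The gaussian kernel

The threshold $\theta_*$ is positive if and only if $\Psi'(1^-)=\sum_j(j-2)\kappa_j>0$. For the gaussian kernel, $\kappa_j=(4\pi j)^{-d/2}$. The sum $\sum_j(j-2)j^{-d/2}$ is infinite for $d\le4$. It equals $2.612\ldots-2.682\ldots<0$ for $d=5$, and decreases with $d$. Hence the threshold is positive exactly when $d\le4$. For $d=1$, a numerical evaluation gives $\zeta_*\simeq0.94$ and $\theta_*\simeq0.37$.

### 4.3 A Markov process

Take $d=1$, $Y_n=X_{n-1}$, and the transition density $1+2\sum_{j\ge1}4^{-j}\cos(\pi jx)\cos(\pi jy)$. The cosines are eigenfunctions of $S$, so that $g\asymp4^{-i}$ and $\gamma^2\le Ci$ for $i\le\ell$. Let $i^*=\log_4\sqrt{Nh}$ and assume A.6.

The expansions of theorem 3.1 have negligible remainders for $i\le i^*-C\log\log N$. Within the range of theorem 3.2, the variates are consistent if and only if $i^*-i\to\infty$.

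## 5 Concluding Remarks

The quantity $Nh^d\lambda_i^2$ governs the kernel canonical analysis. When it is large, well separated components are asymptotically normal. When it is bounded, the estimated correlations are inflated in a computable way and the variates are inconsistent.

We have not optimized the exponent $a$. The limit laws in the remaining logarithmic window and at the noise level are left open, as is the case of unbounded supports.

## A Preliminary Results

### A.1 Operator form

Put $k=h^{-d}$, so that $N^c\le k\le N$ and $\varepsilon^2=k/N$. Let $\Omega$ consist of two copies of $\mathcal X$, carrying the $X_n$ and the $Y_n$ respectively, and let $\mathcal H=L^2(\Omega,d\omega)$. The kernel $K_h$ vanishes between the copies. We write $p=(p_1,p_2)$ and $p_h=Sp$.

The symbol $\|\cdot\|$ denotes the norm of $\mathcal H$ or the operator norm. The norm from $\mathcal H$ to $L^\infty$ is $\|B\|_{2,\infty}=\sup_\omega\|B(\omega,\cdot)\|$, and $|F|_s=(E\|F\|^s)^{1/s}$.

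Set $e(\omega)=K_h(\cdot,\omega)/\sqrt{p_h}$ and:
$$\xi_n=e(X_n)\otimes e(Y_n)+e(Y_n)\otimes e(X_n),\qquad\pi_n=\frac{K_h(\cdot,X_n)+K_h(\cdot,Y_n)}{p_h},$$
where $\pi_n$ acts by multiplication and $E\pi_n=I$. We define:
$$M=E\xi_n,\quad W=\frac1N\sum_n(\xi_n-M),\quad D=\frac1N\sum_n(\pi_n-I),\quad\Delta(z)=W-zD.$$
The operator $M$ has a bounded kernel and eigenvalues $\pm\lambda_{j,h}$. The unit eigenvector for $\lambda$ is $u=\sqrt{p_h/2}\,(\varphi,\psi)$. Similarly, $\hat u=\sqrt{p_h/2}\,(\hat\varphi_i,\hat\psi_i)$ solves:
$$(M+W)\hat u=\hat\lambda_i(I+D)\hat u,\qquad\langle\hat u,(I+D)\hat u\rangle=1.\tag{A.1}$$

By assumption A.4, $K_h(\omega,\omega')\le Cke^{-c|\omega-\omega'|/h}$. Hence $\|\xi_n\|\le Ck$ and $\|E\xi_n^2\|\le Ck$. Moreover, $K_h$ is Hölder of order $1/2$ with constant $N^C$. Averaging $e(\omega)$ over cubes of side $N^{-C}$ thus changes $W$ by at most $N^{-10}$, and turns it into a matrix of polynomial size. This is done without comment whenever a matrix inequality is used.

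We also use Ostrowski's inequality. Replacing a self-adjoint $A$ by $TAT^*$ multiplies each positive eigenvalue by a factor lying between the squared extreme singular values of $T$.

### A.2 Smooth approximation

Let $M^0$ be the analogue of $M$ with kernel $f/\sqrt{p_1p_2}$, and let $u^0=\sqrt{p/2}\,(\varphi_i,\psi_i)$. Then $M=JM^0J^*$, where $J=p_h^{-1/2}Sp^{1/2}$. The operator $J$ is bounded on $L^\infty$, and $\|J-S\|\le Ch$.

Let $V_\tau$ be the space of functions which are affine on each cube of a grid of mesh $\tau$, and let $P_\tau$ be the projector on it. Then:
$$\|(I-P_\tau)M^0\|_{2,\infty}\le C\tau^2,\qquad\|P_\tau\|_{2,\infty}\le C\tau^{-d/2},\qquad\|(S-I)P_\tau\|\le C\sqrt{h/\tau}.\tag{A.2}$$
The first bound is Taylor's formula and the second follows by scaling. The third holds because translating $v\in V_\tau$ by $y$ changes it by at most $C\sqrt{|y|/\tau}\,\|v\|$.

We fix $\tau\asymp h\ell^{a/5}$. Then $J$ and $J^*$ are $I+o(1)$ on $V_\tau$. By Ostrowski's inequality, uniformly in $j$:
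$$\lambda_{j,h}=(1+o(1))\lambda_j+O(\tau^2).\tag{A.3}$$

**Lemma 1:** *If $\tau^2=o(\lambda)$, then $\|u\|_\infty\le C\tau^{-d/2}$, $\|Su-u\|+\|J^*u-u\|\to0$, and $\|(M^0-\lambda)J^*u\|=o(\lambda)$.*

**Proof.** Put $y=M^0J^*u/\lambda$. Then $u=Jy$ and $\|y-P_\tau y\|_\infty\to0$. Hence $\|P_\tau y\|\to1$, and $u=y+o(1)=P_\tau y+o(1)$ in $\mathcal H$. All the claims follow from (A.2). ■

### A.3 Reduction to independent blocks

Let $q=\lceil\ell^5\rceil$. A *block model* is obtained by choosing disjoint intervals of dates, each of length at most $q^3$, and replacing the corresponding blocks of data by independent copies. Sums over $n$ are then restricted to these dates, but are still divided by $N$. A star refers to such a model.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(e^{-C\ell^2})$ for every $C$. On the complement, variables bounded by $N^{C\ell}$ contribute negligibly to all the expectations below.

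A *polynomial of degree $j$* is a variable:
$$F=\int\prod_{t=1}^j\Big(\frac1N\sum_n[w_{t,y}(Z_n)-Ew_{t,y}(Z_n)]\Big)\,\nu(dy),\qquad|w_{t,y}|\le1.$$
Its *mass* is the total variation of $\nu$. The measure $\nu$ may be $\mathcal H$-valued in ii) below.

**Lemma 2:**

*i) Suppose that the blocks are at least $q$ apart, that $j\le\ell^3$, and that the mass is at most $e^{C\ell^4}$. For $F$ computed on the dates of these blocks, $|EF-E^*F|\le e^{-c\ell^5}$.*

*ii) Let $F$ be computed on the whole sample, with $j\le\ell$ and mass at most $N^{Cj}$. For even $s\le\ell^2$:*
$$|F|_s\le2^{j+1}\big(\max|F|_s^*+e^{-c\ell^3}\big),$$
*where the maximum is over block models. The same inequality holds for standard deviations.*

*iii) Suppose that the blocks are at least $q$ apart. Let $U$ be a self-adjoint matrix polynomial of fixed degree in $W$, with size and coefficients at most $N^C$. If $\|U\|\le\eta$ w.o.p. in the block model, for a fixed $\eta>0$, then $\|U\|\le\eta+o_P(1)$ for the original data at the same dates.*

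**Proof.** i) Expand the product and group the factors of each term by block. Then apply at most $j$ times the inequality $|\mathrm{Cov}(U_1,U_2)|\le4\alpha_q\|U_1\|_\infty\|U_2\|_\infty$. The error is at most $4j2^j\alpha_q$ times the mass.

ii) Cut the dates into intervals of length $q$, coloured cyclically with $j+1$ colours. Let $F_T$ be $F$ restricted to the dates whose colour belongs to the set $T$. Each term of $F$ uses at most $j$ colours, so inclusion-exclusion gives:
$$F=\sum_{T\text{ proper}}(-1)^{j-|T|}F_T.$$
For a proper $T$, the dates form blocks of length at most $jq$, at least $q$ apart. Apply i) to $\|F_T\|^s$. For standard deviations, apply it to $F_T$ and $F_T^2$.

iii) For even $s\sim C'\ell$, we have $E^*\mathrm{tr}\,U^s\le2N^C\eta^s$. Apply i) and Markov's inequality, with $C'$ arbitrarily large. ■

**Lemma 3:** *Let $y_n$ be a centered function of $Z_n$, with $Ey_n^2\le C$ and $|y_n|\le N^C$.*

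*i) The variance of a sum over $m$ dates is at most $Cm\ell^2$.*

*ii) If $|y_n|\le C\sqrt N\ell^{-a}$ and $V(\sum_{n\le N}y_n)\ge cN$, the standardized sum is asymptotically normal.*

**Proof.** For i), use the Cauchy-Schwarz inequality up to lag $\ell^2$, and mixing beyond.

For ii), alternate blocks of length $q^2$ with gaps of length $q$. By i), the gaps have total variance $o(N)$. Making the blocks independent changes the characteristic function by $O(N\alpha_q)$ and the variance by $o(1)$. Each block sum is $o(\sqrt N)$, so Lindeberg's condition holds. ■

### A.4 Powers of the noise

The next lemma replaces the uniform consistency of $\hat f_N$. Its proof adapts the path counting used for sparse graphs (see [9, Erdős et al. (2013)]).

**Lemma 4:** *Let $B$ be deterministic. For the original data and in any block model, w.o.p.:*
$$\|W\|+\|D\|\le L\varepsilon,\qquad\|\Delta(z)^jB\|_{2,\infty}\le(L\varepsilon)^j\|B\|_{2,\infty}\quad\text{for all }j\le\ell,\ |z|\le2.$$

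**Proof.** In a block model, the block sums of $W$ have norm at most $L\varepsilon^2$ and total variance at most $L\varepsilon^2$. The matrix Bernstein inequality [18, Tropp (2012)] gives $E^*\mathrm{tr}\,W^s\le(L\varepsilon)^s$ for even $s\sim\ell^2$. For the original data, separate the odd and even intervals of length $q$ and use lemma 2 i). Markov's inequality then bounds $\|W\|$, at the price of a factor $\ell$.

Now let $U$ be a word of length $j$ in $W$ and $D$. Let $v$ be a deterministic $\mathcal H$-valued function bounded by one. We claim that:
$$|Uv(\omega)|_s\le(L\varepsilon)^j\qquad\text{for even }s\le\ell^2.\tag{A.4}$$
By lemma 2 ii), we may work in a block model. Expand $E^*\|Uv(\omega)\|^s$ as $N^{-js}$ times a sum over $js$ dates. A term vanishes unless each block which occurs does so at least twice. Thus it involves $r\le js/2$ blocks, and there are at most $N^r(rq^3)^{js}$ such choices of dates.

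In each factor, replace the subtracted mean by the same operator evaluated at a fresh independent copy of $Z_0$. This gives $2^{js}$ products of positive operators. Each such operator is a Markov kernel times a weight, and the weight at $\omega'$ is at most $C[K_h(\omega',X)+K_h(\omega',Y)]$. A product is therefore bounded by the expected product of the weights along $s$ random paths of length $j$, started at $\omega$.

Run the $js$ steps in order, revealing a block or a copy when it is first used. At such a step, the current position is independent of the new data, so the conditional mean of the weight is at most $C$. There are at least $r$ steps of this kind, since the first step whose date lies in a given block is one of them. Every other weight is at most $Ck$. Therefore:
$$E^*\|Uv(\omega)\|^s\le\sum_{r\le js/2}(Crq^3)^{js}(k/N)^{js-r}\le(L\varepsilon)^{js},$$
which is (A.4).

If $U$ begins with $W$, then $Uv$ is Hölder with constant $N^{Cj}$, and so is the function $D1$. Markov's inequality with $s\sim\ell^2$, on a grid of $N^{Cj}$ points, bounds their suprema w.o.p. Leading factors $D$ are then bounded by $\|D\|=\|D1\|_\infty$. Take $v(\omega)=B(\omega,\cdot)/\|B\|_{2,\infty}$ and sum over the $2^j$ words. ■

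## B Proof of Theorem 3.1 and its Corollaries

### B.1 Expansion of the first order condition

For $|z-\lambda|\le g/2$, let $R(z)$ be the inverse of $z-M$ on $u^\perp$, extended by $R(z)u=0$. Since $g\le\lambda$, we have $\lambda/2\le z\le2\lambda$ and $\|R(z)\|\le2/g$. Omitting the argument $z$, put:
$$v_j=(R\Delta)^ju,\qquad F_j=\langle u,\Delta v_{j-1}\rangle.$$
By lemma 4, and since $R'=-R^2$, we have w.o.p., uniformly in $z$:
$$\|v_j\|\le(L\delta)^j,\qquad|F_j|\le g(L\delta)^j,\qquad|F_j'|\le(L\delta)^j.\tag{B.1}$$
The minimax principle gives $|\hat\lambda_i-\lambda|\le L\varepsilon=o(g)$. Projecting (A.1) on $u^\perp$ and on $u$, we obtain:
$$\frac{\hat u}{\langle\hat u,u\rangle}=\sum_{j\ge0}v_j(\hat\lambda_i),\qquad\hat\lambda_i=\lambda+\sum_{j\ge1}F_j(\hat\lambda_i).\tag{B.2}$$

We next bound $v_j$ uniformly. Write $zR(z)=I+B(z)$, where $B(z)=MR(z)-u\otimes u$, and let $B=B(\lambda)$. Then:
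$$B(z)=B\,[I+(\lambda-z)R(z)],\qquad\|B\|_{2,\infty}\le C\gamma\lambda/g,\qquad\|u\|_\infty\le C\gamma,\tag{B.3}$$
the bounds coming from the definition of $\gamma$. Iterating $v_j=z^{-1}[I+B(z)]\Delta v_{j-1}$ gives:
$$v_j=z^{-j}\Delta^ju+\sum_{m=0}^{j-1}z^{-m-1}\Delta^mB(z)\,\Delta v_{j-1-m}.$$
Apply lemma 4 to $B$ and to $u\otimes u$. The term of index $m$ is uniformly bounded by:
$$(2/\lambda)^{m+1}(L\varepsilon)^m\,(C\gamma\lambda/g)\,L\varepsilon\,(L\delta)^{j-1-m}.$$
Hence, w.o.p. and uniformly in $z$:
$$\|v_j\|_\infty\le C\gamma(L\delta)^j\le C\lambda^{-1}(L\delta)^j\tag{B.4}$$
for $j\le\ell$. The recursion also gives $\|v_j\|_\infty\le L\varepsilon\|v_{j-1}\|_\infty+N^C\|v_{j-1}\|$. Since $N^C\le e^{Cj}$ for $j>\ell$, (B.4) holds for all $j$. The bounds (B.1) and (B.4) are valid in block models as well.

### B.2 Asymptotic distribution of the correlations

*i) Variance of the higher order terms*

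Let $\Delta_n=\xi_n-M-z(\pi_n-I)$. Since $f$ is bounded, deterministic $v,w$ satisfy:
$$|\langle v,\Delta_nw\rangle|_2\le C(\|v\|+\lambda\|v\|_\infty)\|w\|,\qquad|\Delta_nv|_2\le C\sqrt k\,\|v\|,\qquad\|\Delta_nv\|\le C\sqrt k\,\|v\|_\infty.\tag{B.5}$$
We claim that, for deterministic $z$ and $j\le\ell$:
$$|F_j-EF_j|_2\le LN^{-1/2}(L\delta)^{j-1}.\tag{B.6}$$
The identity $zMR=M(I-u\otimes u)+MRM$ shows that $B(z)$ has a kernel bounded by $N^C$. Hence $F_j$ is a polynomial of mass at most $N^{Cj}$. By lemma 2 ii), it is enough to treat a block model.

Let $\Delta_b$ be the contribution of block $b$ to $\Delta$, and let a superscript $b$ indicate that this block is deleted. Splitting according to the first and last occurrences of $\Delta_b$:
$$F_j-F_j^b=\sum_{m+n=j-1}\langle v_m^b,\Delta_bv_n^b\rangle+\sum_{m+n+t=j-2}\langle\Delta_bv_m^b,\,R(\Delta R)^t\Delta_bv_n^b\rangle.$$
The $v_m^b$ are independent of $\Delta_b$. By (B.1), (B.4) and (B.5), the first sum has $L^2$ norm at most $LN^{-1}(L\delta)^{j-1}$.

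In the second sum, use the last bound of (B.5) on the left and the middle one on the right. Its $L^2$ norm is at most:
$$\frac{Lk}{N^2\lambda g}(L\delta)^{j-2}\le\frac LN\,\delta^2(L\delta)^{j-2}.$$
The Efron-Stein inequality $V^*F_j\le\sum_bE^*(F_j-F_j^b)^2$ (see [4]) now gives (B.6).

*ii) Solution of the equation*

Let $F=\sum_{j\le\ell}F_j$. The remaining terms in (B.2) are $O(N^{-10})$ w.o.p. Since $|EF|\le L\varepsilon$, there is a deterministic $z_0$ with $z_0=\lambda+EF(z_0)$. Since $|F'|\le L\delta$, we deduce that w.o.p.:
$$\hat\lambda_i-z_0=(1+O(L\delta))\,[F(z_0)-EF(z_0)]+O(N^{-10}).$$
Moreover:
$$F_1(z_0)=\frac1N\sum_n\chi(Z_n)-(z_0-\lambda)\langle u,Du\rangle,\qquad|\langle u,Du\rangle|_2\le\frac{L}{\lambda\sqrt N},\tag{B.7}$$
by lemma 3 i). Together with (B.6) and $0\le\hat\lambda_i\le1$, this yields:
$$\Big|\hat\lambda_i-z_0-\frac1N\sum_n\chi(Z_n)\Big|_2\le L\delta N^{-1/2}.$$
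As $E\chi=0$, we get $|E\hat\lambda_i-z_0|\le L\delta N^{-1/2}$, and the expansion in i) follows.

Finally, $|S\varphi|$ and $|S\psi|$ are at most $C\sqrt k$, while $|\varphi|$ and $|\psi|$ are at most $C/\lambda$. Thus $E\chi^2\le C$ and $|\chi|\le C\sqrt k/\lambda\le C\sqrt N\ell^{-a}$, so lemma 3 ii) applies.

### B.3 The bias

As in [12, Füredi-Komlós (1981)], the bias comes from the second order term. Let $g\ge c\lambda$. By (B.1) and the previous step:
$$E\hat\lambda_i-\lambda=EF_2(\lambda)+O(L\varepsilon\delta^2+L\delta N^{-1/2})=EF_2(\lambda)+o(\varepsilon^2/\lambda).$$
Put $U_n=(\xi_n-\lambda\pi_n)u$ and $\bar U=N^{-1}\sum_nU_n=\Delta(\lambda)u$. Then:
$$\lambda F_2(\lambda)=\|\bar U\|^2+\langle\bar U,B\bar U\rangle.$$
By assumption A.5, $\tau^2=o(\lambda)$, so lemma 1 applies. On the first copy of $\mathcal X$:
$$U_n(x)=K_h(x,X_n)\,[S\psi(Y_n)-\lambda\varphi(x)]\big/\sqrt{2p_h(x)}.$$
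We have $\|S\psi-\psi\|\to0$ and $\lambda\varphi(x)=E[\psi(Y)|X=x]+O(h)$. Also, $k^{-1}\int K_h^2(x,x')\,dx'$ is bounded and tends to $\kappa_1$ at interior points. Since $f$ is Lipschitz, $E\|U_n\|^2=k(\beta+o(1))$.

For $n\ge1$, assumption A.3 gives $|E\langle U_0,U_n\rangle|\le C\|u\|_\infty^2\le C\tau^{-d}=o(k/\ell^2)$. Lags beyond $\ell^2$ are negligible. Hence $E\|\bar U\|^2=\varepsilon^2(\beta+o(1))$.

Let $P$ project on $JV_\tau+\mathbf Ru$. Then $\|B\|\le C$ and $\|(I-P)B\|\le C\tau^2/g\to0$. By (B.5) and lemma 3 i), $E\|P\bar U\|^2\le L\tau^{-d}/N=o(\varepsilon^2)$. Therefore $E\langle\bar U,B\bar U\rangle=o(\varepsilon^2)$, which proves the formula.

Lastly, $C\ge\beta\ge c(1-\lambda^2)-o(1)$. The inequalities $1-\lambda\ge g\ge c\lambda$ keep $\lambda$ away from one.

### B.4 Asymptotic expansion of the variates

By (B.4), the terms $j\ge2$ of the first series in (B.2) are uniformly $O(L\gamma\delta^2)$. So is $v_1(\hat\lambda_i)-v_1(\lambda)$, by (B.3), lemma 4 and $|\hat\lambda_i-\lambda|\le L\varepsilon$. It remains to study $v_1(\lambda)=(\bar U+B\bar U)/\lambda$.

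For a unit vector $w$, (B.5) shows that $\langle w,U_n\rangle$ has bounded variance and is bounded by $C\sqrt N$. Bernstein's inequality and lemma 2 ii) give $|\langle w,\bar U\rangle|\le LN^{-1/2}$ w.o.p. Apply this to the rows $B(\omega,\cdot)$, which are Hölder in $\omega$, on a grid of polynomial size. We get:
$$\|B\bar U\|_\infty/\lambda\le L\gamma N^{-1/2}/g=L\gamma\delta h^{d/2}.$$
The normalization in (A.1), with (B.1) and (B.7), gives $\langle\hat u,u\rangle^{-2}=1+O_P(L\delta^2+L\delta h^{d/2})$. Hence:
$$\|\hat u-u-\bar U/\lambda\|_\infty=O_P\big(L\gamma\delta(\delta+h^{d/2})\big).$$
Division by $\sqrt{p_h/2}$ gives the expansion in iii). Normality follows from lemma 3 ii), applied to $y_n=k^{-1/2}U_n(x)$. ■

### B.5 Proof of Corollary 3.1

By (A.3), $g$ has a positive limit. Thus theorem 3.1 applies, with $\gamma$ bounded.

Put $r(\omega)=h^2+he^{-c\,\mathrm{dist}(\omega,\partial\Omega)/h}$, so that $\int r=O(h^2)$. By Taylor's formula and the symmetry of $K$, the kernel of $M-M^0$ is bounded by $C[r(\omega)+r(\omega')]$. In particular, $u\to u^0$ in $\mathcal H$. Both functions are bounded, so:
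$$(\lambda-\lambda_i)\langle u^0,u\rangle=\langle u^0,(M-M^0)u\rangle=O(h^2).$$
It follows that $|(\lambda_i-M^0)u|\le Cr$ pointwise. As in B.2, the reduced resolvent of $M^0$ at $\lambda_i$ is $I/\lambda_i$ plus an operator with bounded kernel. Hence $|u-u^0|\le Cr$. This is $O(h)$ everywhere, and $O(h^2)=o(\varepsilon)$ on interior compact sets.

Consequently $\beta\to\beta_i$, and $\chi$ converges uniformly to the function displayed in i). By mixing and dominated convergence, $\sigma_N^2\to\sigma_i^2$.

At an interior point, the diagonal terms of $V(\hat A(x))/\varepsilon^2$ converge to the variance stated in ii). The other terms sum to $O(\ell^2/k)$, by assumptions A.2 and A.3. If a limiting variance is zero, the claim follows from Chebyshev's inequality. ■

### B.6 Proof of Corollary 3.2

The weights are bounded. By theorem 3.1 i), applied to each subsample, it is enough to show that $E\tilde\lambda_i=\lambda+o(N^{-1/2})$.

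Consider a sample of size $n=n_s$. By (B.1), which also holds for complex $z$, the map $z\mapsto\lambda+\sum_j\vartheta^jF_j(z)$ is w.o.p. a contraction of the disc $|z-\lambda|\le g/2$, for complex $|\vartheta|\le1/(L\delta)$. Its fixed point is analytic in $\vartheta$. Cauchy's estimates give:
$$\hat\lambda_i=\lambda+\sum_{j=1}^rT_j+O\big((L\delta)^{r+1}\big),$$
and the remainder is $o(N^{-1/2})$. Each $T_j$ is a combination of products of derivatives of the $F_m$ at $\lambda$. It is thus a polynomial of degree $j$ and mass $N^C$, whose defining functions and measure do not depend on $n$.

Under assumption A.2, a joint cumulant of fixed order of bounded functions of the data decays geometrically in the spread of its dates. By stationarity, a joint cumulant of partial sums is therefore affine in $n$, up to $O(e^{-cn})$.

The sums are centered. Hence, up to a negligible error, $ET_j$ is a polynomial in $1/n$ of degree at most $j$, without constant term. The weights annihilate it. ■

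## C Proof of Theorem 3.2

### C.1 The noise operator

Let $H=W/\varepsilon$, and write (3.1) as $t=\zeta^{-2}\mathcal C\,\Gamma(t)$ on $\Omega$. Define continuous functions $m_j\ge0$ by:
$$\mu_\zeta=\frac1{\zeta(1-t_\zeta)}=\sum_{j\ge0}m_j\zeta^{-j-1}.$$
The odd coefficients vanish, and $m_2=\kappa_1\mathcal C1\ge c$.

**Lemma 5:** *We have $\|H\|\le\zeta_*+o_P(1)$. Let $P$ be a deterministic projector of rank at most $Ck\ell^{-a/6}$, with $\|(S-I)P\|\to0$. For fixed $j$ and fixed $\zeta>\zeta_*$:*
$$\|P(H^j-m_j)P\|\xrightarrow{P}0,\qquad\|P[(\zeta-H)^{-1}-\mu_\zeta]P\|\xrightarrow{P}0.$$

We rely on a result of [5, Brailovskaya-van Handel (2024), sections 2.2.1 and 2.3.2], combined with the formula of [15, Lehner (1999)] (see [2, lemma 2.4]). Let $H$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $R_0$. Put:
$$\mathcal S(B)=E[HBH],\qquad\sigma^2=\|\mathcal S(I)\|,\qquad\mathsf v^2=\sup_{\|T\|_{HS}\le1}V(\mathrm{tr}\,TH).$$
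Let $G$ be the centered gaussian matrix with the same covariance, and let $A$ be deterministic and symmetric. Set $\eta_x=\mathsf v x^{1/2}+R_0^{1/3}\sigma^{2/3}x^{2/3}+R_0x$. With probability at least $1-3ne^{-x}$:
$$\mathrm{dist}_{\rm Hausdorff}\big(\mathrm{sp}(A+H),\,\mathrm{sp}(A+G)\big)\le C\eta_x,\tag{C.1}$$
$$\|H\|\le\inf_{Q>0}\lambda_{\max}\big(Q^{-1}+\mathcal S(Q)\big)+C(\mathsf v\sigma)^{1/2}(\log n)^{3/4}+C\eta_x.\tag{C.2}$$

**Proof of lemma 5.**

*i) Reduction*

Alternate blocks of length $q^3$ with gaps of length $q$. In the block model formed by the gaps, $H$ has variance at most $C/q$ and summands of norm at most $Cq\varepsilon$. By the matrix Bernstein inequality, its norm is $O(q^{-1/2}\ell^{3/2}+q\varepsilon\ell^3)=o(1)$ w.o.p. By lemma 2 iii), the gaps can be discarded.

By the same lemma, it is enough to prove the claims on $\|H\|$ and $H^j$ w.o.p., with any fixed tolerance, in the model formed by the long blocks. The claim on the resolvent then follows from the Neumann series. We work in that model from now on.

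*ii) Covariance*

We have $R_0\le L\varepsilon$ and $E\,\mathrm{tr}H^2\le Lk$. Since $f$ is bounded, $E(\mathrm{tr}\,T\xi_n)^2\le C\|T\|_{HS}^2$, so that $\mathsf v^2\le L/k$.

Let $B$ be a bounded operator preserving the two copies. On the first copy:
$$\xi_nB\xi_{n'}=\langle e(Y_n),Be(Y_{n'})\rangle\;e(X_n)\otimes e(X_{n'}).$$
For $n\ne n'$, test this against two unit vectors, and apply the Cauchy-Schwarz inequality to separate the $X$'s from the $Y$'s. Assumption A.3 gives:
$$\|E\xi_nB\xi_{n'}\|\le C\|B\|\,\|S\|_{HS}\le C\|B\|\sqrt k.$$
These terms and the centering contribute $O(Lk^{-1/2}\|B\|)$ to $\mathcal S(B)$. The terms $n=n'$, together with $J=S+O(h)$, give:
$$\mathcal S(B)=S\,(\mathcal Cd_B)\,S+o(\|B\|),\qquad d_B(\omega)=k^{-1}(SBS)(\omega,\omega),$$
where $|d_B|\le C\|B\|$.

A continuous function commutes with $S$ up to $o(1)$. Moreover, $k^{-1}S^{2j}(\omega,\omega)$ is bounded and tends to $\kappa_j$ at interior points. Hence, for continuous functions $w_j$ with summable uniform norms:
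$$\mathcal S\Big(\sum_jw_jS^{2j}\Big)=\Big(\mathcal C\sum_j\kappa_{j+1}w_j\Big)S^2+o(1).\tag{C.3}$$
In particular $\sigma\le C$. With $x=\ell^3$, the errors in (C.1) and (C.2) are $o(1)$ w.o.p.

*iii) The norm*

Fix $\zeta>\zeta_*$, let $t=t_\zeta$, and take:
$$Q=\zeta^{-1}(I-StS)^{-1}=\zeta^{-1}\sum_jt^jS^{2j}+o(1).$$
This operator is positive definite, because $\sup t<1$. By (C.3) and (3.1), $\mathcal S(Q)=\zeta tS^2+o(1)$. Therefore $Q^{-1}+\mathcal S(Q)=\zeta I+o(1)$.

By (C.2) and (C.1), both $\|H\|$ and $\|G\|$ are at most $\zeta+o(1)$ w.o.p. By gaussian concentration, $\|G\|$ has bounded moments.

*iv) Gaussian moments*

Write $G=\sum_\alpha g_\alpha A_\alpha$, with independent standard gaussian variables $g_\alpha$. Integration by parts gives:
$$EG^j=\sum_{r=0}^{j-2}E[\mathcal S(G^r)G^{j-2-r}].$$
The gaussian Poincaré inequality (see [4]) gives $V(\mathrm{tr}\,TG^r)\le C\mathsf v^2\|T\|_{HS}^2$. Hence:
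$$E\|\mathcal S(G^r-EG^r)\|_{HS}^2\le C\mathsf v^2\sum_{\alpha,\alpha'}(\mathrm{tr}A_\alpha A_{\alpha'})^2\le C\mathsf v^4\,E\,\mathrm{tr}H^2\le L/k.$$
Thus $EG^j=\sum_r\mathcal S(EG^r)\,EG^{j-2-r}+o(1)$. The odd moments vanish and the even ones preserve the copies.

By (C.3) and (3.1), the coefficients of the series $\sum_nt_\zeta^nS^{2n}$ in powers of $1/\zeta$ satisfy the same recursion. By induction, $EG^j$ equals the $j$-th coefficient up to $o(1)$. Since $SP=P+o(1)$, we get $\|P(EG^j-m_j)P\|\to0$.

For a unit vector $w$, the variable $\langle w,G^jw\rangle$ is $C\mathsf v$-Lipschitz in $(g_\alpha)$ on the set $\|G\|\le\zeta_*+1$. Extend it to a globally Lipschitz function, which changes its mean by $o(1)$. For the extension, a deviation $\eta$ has probability at most $2e^{-\eta^2k/L}$.

A union bound over a net of $9^{\mathrm{rank}P}$ vectors gives $\|P(G^j-m_j)P\|\le\eta$ w.o.p., for any fixed $\eta>0$. The resolvent estimate for $G$ follows.

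*v) Return to $H$*

Let $T$ be the inverse of $P\mu_\zeta P$ on the range of $P$, extended by zero. Suppose that $1/s$ is an eigenvalue of $T^{1/2}(\zeta-H)^{-1}T^{1/2}$ on this range. Then $s$ lies in a fixed compact subset of $]0,\infty[$, and $\zeta\in\mathrm{sp}(H+sT)$.

Apply (C.1) on a grid of values of $s$ with mesh $1/N$. Some $\zeta'=\zeta+o(1)$ belongs to $\mathrm{sp}(G+sT)$. Hence $1/s$ is an eigenvalue of $T^{1/2}(\zeta'-G)^{-1}T^{1/2}$, and by iv) it is within any fixed tolerance of one. This proves the resolvent estimate for $H$, w.o.p.

Finally, $P[(\zeta-H)^{-1}-\mu_\zeta]P$ is a power series in $1/\zeta$, whose coefficients $P(H^j-m_j)P$ are bounded by $C^{j+1}$. Taking $\zeta$ large and arguing by induction on $j$, each coefficient is within any fixed tolerance of zero, w.o.p. ■

### C.2 Canonical correlations

We follow the resolvent approach to outliers (see [3, Benaych-Georges-Nadakuditi (2012)]), here with a perturbation of growing rank.

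Under assumption A.6, $\tau^2=o(\varepsilon)$. Let $A=P_\tau M^0P_\tau/\varepsilon$, and let $y_0\ge y_1\ge\dots$ be the eigenvalues of $H+JAJ^*$. By (A.1), (A.2) and $\|D\|=o_P(1)$, uniformly in $i$:
$$\hat\lambda_i/\varepsilon=(1+o_P(1))\,y_i+o_P(1).$$

*i) A common lower bound*

For $\zeta<\zeta_*$, the series $\sum_j\zeta^{-j}\sup m_j$ diverges. Otherwise $\sum_nt_\zeta^n$ would be bounded, and we would have $\sup t_\zeta<1$. Hence, for any $\zeta<\zeta_*$, there are $j\ge1$ and a closed cube on which $m_{2j}>\zeta^{2j}$.

Let $V'$ consist of the piecewise affine functions of mesh $\asymp h\ell^{a/(6d)}$ supported in this cube. Its dimension is of order $k\ell^{-a/6}$. By lemma 5, with probability tending to one, $\|H^jv\|>\zeta^j\|v\|$ for all nonzero $v\in V'$.

The spectrum of $H$ is symmetric, so $H$ has at least $\frac12\dim V'$ eigenvalues above $\zeta$. Both $\mathrm{rank}\,A$ and $k\ell^{-a}$ are $o(\dim V')$. By interlacing:
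$$\min_{i\le k\ell^{-a}}y_i\ge\zeta_*-o_P(1).\tag{C.4}$$

*ii) Levels above $\zeta_*$*

Fix $\zeta>\zeta_*$, and put $\Theta=P_\tau J^*(\zeta-H)^{-1}JP_\tau$ on $V_\tau$. When $\|H\|<\zeta$, the number of $y_i$ above $\zeta$ equals the number of eigenvalues of $\Theta^{1/2}A\Theta^{1/2}$ above one.

By lemma 5, $\Theta=P_\tau\mu_\zeta P_\tau+o_P(1)$. The positive eigenvalues of $\mu_\zeta^{1/2}M^0\mu_\zeta^{1/2}$ are the $\Lambda_i(\zeta)/\zeta$. By Ostrowski's inequality and (A.2), those of $\Theta^{1/2}A\Theta^{1/2}$ are, uniformly in $i$:
$$(1+o_P(1))\,\frac{\Lambda_i(\zeta)}{\varepsilon\zeta}+o_P(1).$$
Fix $\eta>0$. Since $\Lambda_i$ is non increasing, we have for all $i$, with probability tending to one:
$$\zeta_i>(1+\eta)\zeta\ \Rightarrow\ y_i>\zeta,\qquad\qquad\zeta_i<\zeta/(1+\eta)\ \Rightarrow\ y_i\le\zeta.$$
A finite grid of levels $\zeta$, together with (C.4), gives $y_i/\zeta_i\to1$ uniformly over the orders with $\zeta_i\le\bar\zeta$, for any fixed $\bar\zeta$.

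For large $\zeta$, we have $\lambda_i\le\Lambda_i(\zeta)\le(1+C\zeta^{-2})\lambda_i$. So $\zeta_i>\bar\zeta$ implies $\lambda_i/(\varepsilon\zeta_i)=1+O(\bar\zeta^{-2})$. Weyl's inequality gives $y_i=(1+o(1))\lambda_i/\varepsilon+O_P(1)$, uniformly in $i$. Letting $\bar\zeta\to\infty$ proves part i) of the theorem.

### C.3 Canonical variates

Consistency is equivalent to $\|\hat u-u^0\|\to0$ in probability.

*i) Sufficiency*

Let $\lambda_i/\varepsilon\to\infty$. By (A.3), $\lambda\sim\lambda_i$ and $g\ge c\lambda$. Moreover, $\hat\lambda_i/\lambda\to1$ in probability, and:
$$\|(\hat\lambda_i-M)\hat u\|\le(\|W\|+\hat\lambda_i\|D\|)\,\|\hat u\|=o_P(\lambda).$$
Hence $\hat u=u+o_P(1)$. Lemma 1 and the gap condition for $M^0$ give $u=u^0+o(1)$.

*ii) Necessity*

Suppose that $\lambda_i/\varepsilon$ is bounded along a subsequence, and that $\hat u=u^0+o_P(1)$. By part i) of the theorem, $\hat\zeta=\hat\lambda_i/\varepsilon$ stays between two positive constants, with probability tending to one.

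Let $P$ project on $JV_\tau$. Lemma 5 applies to $P$, and $\|(I-P)M\|=o(\varepsilon)$. Equation (A.1) thus gives:
$$(I-P)(H-\hat\zeta)u^0=o_P(1).\tag{C.5}$$
Take the inner product with the deterministic vector $w=(I-P)u^0$. By lemma 3 i), the centered variable $\langle w,Hu^0\rangle$ has variance at most $L/k$. Therefore $\|w\|\to0$, and (C.5) becomes $(I-P)HPu^0=o_P(1)$.

On the other hand, lemma 5 with $j=1$ and $j=2$ gives:
$$\|(I-P)HPu^0\|^2=\langle Pu^0,m_2Pu^0\rangle+o_P(1)\ge c-o_P(1).$$
This is a contradiction. ■
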